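# SLOPE with Benjamini–Hochberg Sequences: Near-Optimality and Dominance for Every Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regularizing sequence for SLOPE depends on the whole distribution of the unknown signal. We ask what the two-parameter family of Benjamini–Hochberg (BH) sequences can guarantee for all signal distributions at once, under Gaussian design with $n/p\to\delta$. Given $K$ times as many measurements, a BH sequence matches the power of the oracle design at any prescribed Type-I error and has at most $K$ times its mean square error (MSE). We prove that $K=3$ always suffices, and that the smallest such factor is $1+(\log\log\frac1\delta+O(1))/\log\frac1\delta$ as $\delta\to0$. With no extra measurements, every elastic net is strictly beaten by a BH sequence in both MSE and power. Moreover, a closed, scale-invariant family of sequences is never worse than the elastic net if and only if it contains all BH sequences. We also obtain the oracle design in closed form and prove two tightness conjectures of Hu and Lu.

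## I. Introduction

### A. Motivation and Problem Setup

Consider the linear model $\boldsymbol y=\boldsymbol A\boldsymbol\beta+\boldsymbol w$ with $\boldsymbol A\in\mathbb R^{n\times p}$. For weights $0\le\lambda_1\le\dots\le\lambda_p$, the SLOPE estimator [2] is
$$\hat{\boldsymbol\beta}\in\arg\min_{\boldsymbol b}\ \tfrac12\|\boldsymbol y-\boldsymbol A\boldsymbol b\|^2+\sum_{i=1}^p\lambda_i|b|_{(i)},\tag{1}$$
where $|b|_{(1)}\le\dots\le|b|_{(p)}$. Hu and Lu [1] found its exact asymptotics and reduced the search for the best weights to an infinite-dimensional convex problem. That problem takes the distribution of $\boldsymbol\beta$ as an input. In practice one usually takes a BH sequence
$$\lambda_i=\gamma\,\Phi^{-1}\Big(1-\frac{q(p+1-i)}{2p}\Big),\qquad\gamma>0,\ q\in(0,1],\tag{2}$$
and tunes two scalars. The usual competitor with two tuning parameters is the elastic net [3], which replaces the penalty in (1) by
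$$\kappa_1\|\boldsymbol b\|_1+\tfrac{\kappa_2}2\|\boldsymbol b\|^2,\qquad\kappa_1,\kappa_2>0.\tag{3}$$

The sequences (2) were devised for orthogonal designs and very sparse signals, and it is not evident that they suit any other setting. This suggests two questions.

1. In the worst case over all signals, how many measurements does the oracle design save over the BH family?
2. Which families of regularizing sequences are never worse than the elastic net?

### B. Main Contributions

*1) The oracle design in closed form.* We solve the variational problems of [1] explicitly. It follows that the bounds of [1] on MSE and power are always attained, as conjectured there (Theorem 1).

*2) The price of the BH family.* The oracle saves at most a factor of 3. As $\delta\to0$ the factor tends to 1, and we find its second term with the exact constant (Theorem 2). For the elastic net the corresponding factor diverges.

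*3) A characterization of the BH family.* BH sequences strictly improve on every elastic net, for every signal, noise level and sampling ratio (Theorem 3). Up to closure, they form the smallest scale-invariant family that is never worse (Theorem 4). The reason is that their limiting laws are truncated Gaussians, which maximize entropy on a half-line at a given second moment.

### C. Related Work

*1) Guarantees for BH sequences.* Su and Candès [4] proved that (2) is asymptotically minimax over sparse vectors when the sparsity is sublinear. In the sequence model, Jiang and Zhang [5] showed that soft thresholding at the BH level nearly matches the best soft threshold for each sparse signal. Our comparison is also signal by signal, but it is against all regularizing sequences, holds in regression, and covers variable selection. It answers, in worst-case form, the question in [1, Sec. VI] of whether a practical subclass of sequences is nearly optimal.

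*2) Comparisons between penalties.* Bu, Klusowski, Rush and Su [6, Theorem 3] showed that, for bounded signals, every LASSO is improved by some two-level SLOPE; see also [7], [8]. Wang, Weng and Maleki [9] showed that ridge regression beats SLOPE under large noise. They assume that the largest weight is comparable to the root mean square weight, which excludes (2). Limits for general convex penalties are studied in [10].

*3) Borrowed ideas.* The function $\psi^*$ below is the antitonic score projection, introduced by Feng, Kao, Xu and Samworth [11] for designing convex losses. Theorem 3 is an analogue for penalties of the Chernoff–Savage theorem for rank tests [12], [13]. Its proof uses a change of variables familiar from transport inequalities [14]. The bound $T_q'<1$ in Lemma 1 is a form of the Gaussian gradient estimate in [15].

### D. Notations

We write $H\sim\mathcal N(0,1)$, with density $\phi$ and distribution function $\Phi$. The density and survival function of $|H|$ are $\pi_0=2\phi$ and $S_0=2(1-\Phi)$. Quantile functions are written $F^{-1}$. The set of odd, non-decreasing, 1-Lipschitz functions is $\mathcal I$, and $\mathcal I_t$ consists of those that vanish on $[0,t]$. Odd functions are specified on $[0,\infty)$. The letter $C$ denotes absolute constants.

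The empirical law of (2) converges to that of $\gamma\Lambda_q$, where $\Lambda_q$ is $|H|$ conditioned on $|H|>S_0^{-1}(q)$.

### E. Asymptotic Setting

We use the assumptions of [1]. The entries of $\boldsymbol A$ are i.i.d. $\mathcal N(0,1/n)$ and $n/p\to\delta\in(0,\infty)$. The empirical laws of $\boldsymbol\beta,\boldsymbol w,\boldsymbol\lambda$ converge in Wasserstein-2 distance. The limits are the law of $B$, a law with second moment $\sigma_w^2>0$, and the law of a nonzero $\Lambda\ge0$, which we call the *design*. The fraction of nonzero $\beta_i$ tends to $\mathbb P(B\ne0)>0$. Statements on Type-I error and power also assume $\mathbb P(B=0)>0$.

Let $\eta(\cdot\,;Y,\Lambda)$ be the minimizer over $g\in\mathcal I$ of
$$\tfrac12\mathbb E(Y-g(Y))^2+\int_0^1F_\Lambda^{-1}(u)F^{-1}_{|g(Y)|}(u)\,du.\tag{4}$$

**Fact 1** ([1, Theorem 1, Proposition 2, Corollary 1]). *With $\eta=\eta(\cdot\,;B+\sigma H,\tau\Lambda)$, the equations*
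$$\sigma^2=\sigma_w^2+\tfrac1\delta\mathbb E(\eta(B+\sigma H)-B)^2,\qquad\tfrac1\tau=1-\tfrac1\delta\mathbb E\eta'(B+\sigma H)\tag{5}$$
*have a unique solution $(\sigma_*,\tau_*)$. Put $Y_*=B+\sigma_*H$. The empirical law of $(\hat\beta_i,\beta_i)$ converges in probability to that of $(\eta(Y_*),B)$ against pseudo-Lipschitz functions, and*
$$\mathrm{MSE}=\delta(\sigma_*^2-\sigma_w^2).$$
*Let $t=\sigma_*^{-1}\sup\{y\ge0:\eta(y)=0\}$ and $u_0=\mathbb P(\eta(Y_*)=0)$. If $\int_u^{u_0}F^{-1}_{|Y_*|}<\int_u^{u_0}F^{-1}_{\tau_*\Lambda}$ for all $u\in[0,u_0)$, then in the limit*
$$\text{Type-I error}=S_0(t),\qquad\text{Power}=\mathbb P(|B/\sigma_*+H|>t\mid B\ne0).$$

We call $t$ the *threshold*, and we call a design satisfying the last condition *regular*. At a fixed $t>0$, lowering $\sigma_*$ strictly improves both MSE and power.

### F. Paper Outline

Sec. II states three results on scalar denoising. Secs. III and IV answer the two questions. Proofs are in Sec. V and the Appendix, and Sec. VI lists what remains open.

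## II. Proximal Problem and Scalar Risk Bounds

Fix $\sigma>0$. Let $\Theta$ be $B/\sigma$ multiplied by an independent random sign, which does not affect the risk of an odd rule. Put $Y=\Theta+H$ and $X=|Y|$, and let $\pi$ and $S$ be the density and survival function of $X$.

For $f\in\mathcal I$ with *residual* $r(x)=x-f(x)$, define $R(f)=\mathbb E(f(Y)-\Theta)^2$ and $d(f)=\mathbb Ef'(X)$. Stein's lemma gives
$$R(f)=1+\mathbb Er(X)^2-2\mathbb Er'(X),\qquad R(f)-d(f)=\mathbb Er(X)^2-\mathbb Er'(X).\tag{6}$$
In terms of $f(y)=\eta(\sigma y)/\sigma$, the equations (5) read
$$\sigma_w^2/\sigma^2+R(f)/\delta=1,\qquad1/\tau=1-d(f)/\delta.\tag{7}$$

We first identify the rules produced by BH designs, extending [1, Example 2].

**Lemma 1.** *Let $t\ge0$ and $s\in(0,1]$, and put*
$$q=\frac{S_0(t/s)}{S(t)},\qquad T_q(x)=S_0^{-1}(qS(x)),\qquad f_{t,s}(x)=(x-sT_q(x))_+.$$

*(a) We have $q\le1$, $0<T_q'<1$ and $f_{t,s}=\eta(\cdot\,;Y,s\Lambda_q)$. Also $f_{t,s}(x)>0$ exactly when $x>t$.*

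*(b) $d(f_{t,1})\le R(f_{t,1})$.*

*(c) Suppose $f_{t,s}$ satisfies the first equation in (7) and $d=d(f_{t,s})<\delta$. Then the design $\sigma s(1-d/\delta)\Lambda_q$ is regular, with $\sigma_*=\sigma$ and threshold $t$.*

Next we find the best rule with a given threshold. Let $J(v)=\pi(S^{-1}(v))$ on $(0,1]$, with $J(0)=0$. Let $\hat J$ be the least non-decreasing concave majorant of $J$, and set $\psi^*(x)=\hat J'(S(x))$.

**Proposition 1.** *The unique minimizer of $R$ over $\mathcal I_t$ is*
$$f_t^*(x)=\big(x-\max\{t,\psi^*(x)\}\big)_+.$$
*It is positive exactly when $x>t$. Its risk $R_t^*$ satisfies $d(f_t^*)\le R_t^*$, and $d(f_0^*)=R_0^*=1-\mathbb E\psi^*(X)^2$.*

The BH rule with $s=1$ is always close to this optimum.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ such that, for every signal law and every $t\ge0$,*
$$R(f_{t,1})\le R_t^*+2\,\mathbb E\big[f_{t,1}'(X)f_t^{*\prime}(X)\big]\le K(R_t^*)\,R_t^*.$$
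*Here $K$ is the non-decreasing function*
$$K(x)=\min\Big\{3,\ 1+\frac{\log\ell+C_0}{\ell}\Big\},\qquad\ell=\max\{1,\log(1/x)\}.$$

Finally, the elastic net corresponds to the rules $g_{t,c}(x)=(1-c)(x-t)_+$.

**Proposition 3.** *Let $t>0$ and $c\in(0,1]$. There is $s\in(0,1]$, depending continuously on $(\sigma,c)$, such that*
$$R(f_{t,s})<R(g_{t,c}),\qquad d(f_{t,s})\le\max\{d(g_{t,c}),R(f_{t,s})\}.$$

## III. Fundamental Limits and Near-Optimal Regularization

### A. The Oracle Design

Fix $\alpha\in(0,1]$ and $t=S_0^{-1}(\alpha)$. Let $\mathcal P(\alpha,\delta)$ be the supremum of the power, and $\mathcal E(\alpha,\delta)$ the infimum of the MSE, over regular designs with Type-I error at most $\alpha$.

In our notation, Hu and Lu define
$$\mathcal L_\alpha(\sigma)=\sigma^2\min\{R(f):f\in\mathcal I_t,\ d(f)\le\delta\}.$$
They show [1, Propositions 4 and 5 and their proofs] that the equation $\mathcal L_\alpha(\sigma)=\delta(\sigma^2-\sigma_w^2)$ has a smallest solution $\sigma_\alpha$, and that $\sigma_*\ge\sigma_\alpha$ for all the designs above. For $\alpha=1$ this holds for every design, regular or not.

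They also show that the bound is attained if the minimizer $f$ at $\sigma_\alpha$ satisfies $d(f)<\delta$ and has threshold exactly $t$. The optimal design is then $\sigma_\alpha(1-d(f)/\delta)\max\{t,X-f(X)\}$. These conditions are conjectured in [1, Remarks 6 and 9].

**Theorem 1.** *Both conditions always hold. The number $\sigma_\alpha$ is the smallest solution of $\sigma_w^2/\sigma^2+R_t^*/\delta=1$. At $\sigma=\sigma_\alpha$, the design*
$$\Lambda=\sigma_\alpha\big(1-d(f_t^*)/\delta\big)\max\{t,\psi^*(X)\}$$
*attains both $\mathcal P(\alpha,\delta)$ and $\mathcal E(\alpha,\delta)=\delta(\sigma_\alpha^2-\sigma_w^2)$. In particular, $(\sigma_w^2/\sigma_1)\psi^*(X)$ minimizes the MSE over all designs.*

### B. The Price of the BH Family

Call $K\ge1$ *sufficient* for $(\alpha,\delta)$ if, for every signal law and every $\sigma_w>0$, some regular BH design at sampling ratio $K\delta$ has
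$$\text{Type-I error}=\alpha,\qquad\text{Power}\ge\mathcal P(\alpha,\delta),\qquad\mathrm{MSE}\le K\,\mathcal E(\alpha,\delta).$$
Let $K_*(\alpha,\delta)$ be the infimum of the sufficient factors. Since the entries of $\boldsymbol A$ have variance $1/n$, the extra measurements bring no extra signal energy.

**Theorem 2.**

*(a) The factor $K(\delta)\le3$ of Proposition 2 is sufficient for all $\alpha\in(0,1]$ and $\delta>0$.*

*(b) For each fixed $\alpha\in(0,1]$, as $\delta\to0$,*
$$K_*(\alpha,\delta)=1+\frac{\log\log(1/\delta)+O(1)}{\log(1/\delta)}.$$

*Remark 1.* For small $\delta$, the same factor for the elastic net is at least $\alpha/(2\delta)$. Indeed, at a sampling ratio below $\alpha/2$, Lemma 2 below and (7) give $(1-c)\alpha\le d(g_{t,c})<\alpha/2$. The rule then has slope below $1/2$, so its squared bias is at least $\mathbb EB^2/4$ at every noise level. For the signal in the proof of Theorem 2(b), however, $\mathcal E(\alpha,\delta)\to0$ as $\sigma_w\to0$.

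## IV. Dominance over the Elastic Net

The asymptotics of the elastic net are standard [16]. Appendix A derives the form we need, including the selected set.

**Lemma 2.** *With $\eta(y)=(y-\tau\kappa_1)_+/(1+\tau\kappa_2)$, the equations (5) have a solution. For any solution, the MSE, Type-I error and power of the elastic net are given by the formulas in Fact 1.*

**Theorem 3.** *Fix any signal law, $\sigma_w$ and $\delta$. For all $\kappa_1,\kappa_2>0$, some regular BH design has the same Type-I error as the elastic net (3), strictly smaller MSE, and strictly larger power.*

Say that a family $\mathcal C$ of designs *dominates the elastic net* if, for every signal law, $\sigma_w$ and $\delta$, the infimum of the MSE over $\mathcal C$ is at most the MSE of every elastic net.

**Theorem 4.** *Let $\mathcal C$ be invariant under multiplication by positive constants. If $\mathcal C$ dominates the elastic net, then every $\Lambda_q$, $q\in(0,1]$, is a weak limit of members of $\mathcal C$. Hence, if $\mathcal C$ is also weakly closed among designs, it dominates the elastic net if and only if it contains every BH design.*

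For estimation, the two BH parameters can be chosen without knowing $B$ or $\sigma_w$.

**Corollary 1.** *Let $\mathcal G_p$ be increasing finite sets whose union is dense in $(0,\infty)\times(0,1]$. Hold out $m$ random rows, where $m=o(n)$ and $\log|\mathcal G_p|=o(m)$. Fit (1)–(2) on the other rows for each $(\gamma,q)\in\mathcal G_p$, and keep the fit with the smallest held-out squared error. Its MSE is at most $\inf_{\gamma,q}\mathrm{MSE}(\gamma\Lambda_q)+o_{\mathbb P}(1)$.*

## V. Proof of Main Results

### A. Preliminaries and Proof of Lemma 1

By the symmetry of $\Theta$,
$$\pi(x)=2\mathbb E\phi(x-\Theta)=\pi_0(x)\,\mathbb E\big[e^{-\Theta^2/2}\cosh(\Theta x)\big],\qquad S(x)=2\mathbb E\Phi(\Theta-x).\tag{8}$$
Thus $\pi/\pi_0$ is strictly increasing, so $S\ge S_0$ and $q\le1$.

The function $U=\phi\circ\Phi^{-1}$ is strictly concave. Hence $J_0(v)=\pi_0(S_0^{-1}(v))=2U(v/2)$ is concave and increasing on $[0,1]$, with $J_0(0)=0$. Since $\phi(x-\Theta)=U(\Phi(\Theta-x))$, Jensen's inequality gives
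$$J(v)<J_0(v)\le J_0(qv)/q,\qquad0<v\le1.\tag{9}$$
Therefore $T_q'=q\pi/J_0(qS)\in(0,1)$. So $x-sT_q(x)$ is strictly increasing, and it vanishes at $t$ by the choice of $q$.

The variable $T_q(X)$ has the law of $\Lambda_q$. For $g\in\mathcal I$ and $\Lambda=s\Lambda_q$, the objective (4) thus equals $\mathbb E[\frac12(X-g(X))^2+sT_q(X)g(X)]$. The function $f_{t,s}\in\mathcal I$ minimizes this pointwise over $g\ge0$, which proves (a).

For $s=1$ the residual is $r=\min\{x,T_q\}\ge T_1$, and $T_1(X)\sim|H|$. So $\mathbb Er^2\ge1\ge\mathbb Er'$, and (6) gives (b).

In (c), the pair $(\sigma,(1-d/\delta)^{-1})$ solves (5), and the solution is unique. The design is regular because $x<sT_q(x)$ for $x<t$. ∎

For a residual $r$, put $W_r(x)=\mathbb E[r(X);X>x]$. By Fubini's theorem, every Lipschitz $u$ with $u(0)=0$ satisfies
$$\mathbb E[u(X)r(X)]=\int_0^\infty u'\,W_r\,dx.\tag{10}$$
We also need the optimality condition for (4). It holds whenever $Y$ has a positive density and finite variance.

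**Lemma 3.** *Let $\eta=\eta(\cdot\,;Y,\Lambda)$ have residual $r$, and let $Q(v)=\int_{1-v}^1F_\Lambda^{-1}$. Then $Q(S(x))\ge W_r(x)$ for all $x\ge0$, with equality on the support of $d\eta$.*

*Proof.* Let $N=Q\circ S-W_r$, a continuous function. First-order optimality gives $\int_0^\infty N(g'-\eta')\,dx\ge0$ for all $g\in\mathcal I$. Hence, almost everywhere, $\eta'=0$ on $\{N>0\}$ and $\eta'=1$ on $\{N<0\}$.

It remains to show that $\{N<0\}$ is empty. On a component of this set $r$ is constant, so $N$ is a concave function of $S(x)$. It vanishes at the right endpoint, which may be infinite. If the component does not contain $0$, then $N$ also vanishes at the left endpoint. If it contains $0$, then $r=0$ there and $N$ is non-increasing in $x$. Either way $N\ge0$ on the component, a contradiction. ∎

### B. Proof of Proposition 1

The score $\psi=-\pi'/\pi$ satisfies $\psi(x)=J'(S(x))$, $\psi(0)=0$ and $\psi'(x)=1-\mathrm{Var}(\Theta\mid Y=x)<1$. Let $\mathcal Z=\{x\ge0:\hat J(S(x))=\pi(x)\}$.

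At an interior contact point, the concave function $\hat J$ touches the smooth function $J$ from above, so it has derivative $J'$ there. Away from contact points it is locally affine. Thus $\psi^*$ is continuous and non-decreasing, equals $\psi$ on $\mathcal Z$, and is locally constant off $\mathcal Z$. Also $\psi^*(0)=0$: either $\hat J$ is constant near $1$, or $\hat J(1)=J(1)$ and $0\le\hat J'(1-)\le J'(1)=0$.

The increment of $\psi^*$ over $[x,x']$ is either zero or the increment of $\psi$ between the extreme points of $\mathcal Z\cap[x,x']$. Therefore
$$0\le\psi^*(x')-\psi^*(x)<x'-x\qquad(x<x').$$
It follows that $f_t^*\in\mathcal I_t$ and that $f_t^*>0$ on $(t,\infty)$.

Let $r^*$ be the residual of $f_t^*$ and $W^*=W_{r^*}$. By (9), $\hat J\le J_0$, so $\hat J(0+)=0$ and $\mathbb E[\psi^*(X);X>x]=\hat J(S(x))$. We have $r^*\ge\psi^*$ everywhere. If $x>t$ and $r^{*\prime}(x)>0$, then $x\in\mathcal Z$ and $r^*=\psi^*$ on $[x,\infty)$. Consequently
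$$W^*\ge\pi\ \text{ on }[0,\infty),\qquad W^*=\pi\ \text{ a.e. on }\{x>t:r^{*\prime}(x)>0\}.\tag{11}$$

For $f\in\mathcal I_t$ with residual $r$, equations (6), (10) and (11) give
$$R(f)-R(f_t^*)=\mathbb E(r-r^*)^2+2\int_t^\infty r'(W^*-\pi)\,dx\ge\mathbb E(r-r^*)^2.$$
This proves optimality and uniqueness. The same equations give
$$R_t^*-d(f_t^*)=\int_0^\infty r^{*\prime}(W^*-\pi)\,dx=\int_0^t(W^*-\pi)\,dx\ge0.$$
For $t=0$ this says $\mathbb E\psi^{*2}=\mathbb E\psi^{*\prime}$, which gives the last claim. ∎

### C. Proof of Proposition 2

Write $f=f_{t,1}$, $T=T_q$, $r=\min\{x,T\}$ and $R=R(f)$.

*1) The factor 3.* For $x\ge t$,
$$W_r(x)=J_0(qS(x))/q=\pi(x)/T'(x).$$
We claim that $W^*\le W_r$ on $[t,\infty)$. Let $x_1=\inf\{x\ge t:\psi^*(x)\ge t\}$, possibly infinite. For $x\ge x_1$, we have $W^*=\hat J\circ S\le J_0\circ S\le W_r$. The inequality extends to $[t,x_1)$ because $r^*=t\le T$ there.

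By (6) and (10),
$$R-R_t^*=\int_t^\infty(T'-r^{*\prime})(W_r+W^*-2\pi)\,dx.$$
Where $r^{*\prime}>0$, (11) shows that the integrand equals
$$(1-T')(1-r^{*\prime}/T')\,\pi\le f'f_t^{*\prime}\pi.$$
Where $r^{*\prime}=0$, it is at most $2T'(W_r-\pi)=2f'f_t^{*\prime}\pi$. This proves the first inequality of the proposition. Since $f'\le1$ and $d(f_t^*)\le R_t^*$, its right side is at most $3R_t^*$.

*2) A bound on $f'$ in the tail.* The residual $r$ is an increasing bijection of $[0,\infty)$. Put $x_a=r^{-1}(a)$ and $\xi_a=x_a-a$, which is non-decreasing in $a$. Define
$$e_0(a)=\pi_0(a)-aS_0(a),\qquad\Gamma_a(b)=\int_0^bu\,\phi(a-u)\,du\ge0.$$
We have $\mathbb Er^2=\int2aS(x_a)\,da$, $\mathbb Er'=\int\pi(x_a)\,da$ and $\int_0^\infty e_0=\frac12$. So (6) and (8) give
$$R=2\int_0^\infty D(a)\,da,\qquad D(a):=e_0(a)-\pi(x_a)+aS(x_a)=2\,\mathbb E\Gamma_a(\Theta-\xi_a).\tag{12}$$

The densities proportional to $u\phi(a-u)$ on $u>0$ have a monotone likelihood ratio in $a$. Hence
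$$\omega(a)=\mathbb E\Gamma_a\big((\Theta-\xi_a)_+\big)/\Gamma_a(\infty)$$
is non-increasing. Since $\Gamma_a(\infty)=a+e_0(a)/2\ge a$, equation (12) gives $R\ge2a^2\omega(a)$. For $b<0$ we have $\Gamma_a(b)\le e_0(a)/2$. Therefore
$$D(a)\le\Gamma_a(\infty)R/a^2+e_0(a).$$

Now take $x>t$, and put $a=T(x)$ and $v=S(x)=S_0(a)/q$. Then
$$f'(x)=\frac{W_r(x)-\pi(x)}{W_r(x)},\qquad W_r(x)-\pi(x)=D(a)+(1/q-1)e_0(a).$$
Moreover,
$$W_r(x)=\frac{\pi_0(a)}q=v\Big(a+\frac{e_0(a)}{S_0(a)}\Big)\ge v\,\Gamma_a(\infty),\qquad\frac{e_0(a)}{\pi_0(a)}=\int_0^\infty ue^{-au-u^2/2}du\le\frac1{a^2}.$$
Combining these bounds with $a\ge S_0^{-1}(v)$ yields
$$f'(x)\le\frac{1+R/v}{S_0^{-1}(v)^2}.\tag{13}$$

*3) A bound on $f'$ in the bulk.* Let $\epsilon=1-\mathbb Ee^{-\Theta^2/2}$. When $\Theta$ and $H$ have opposite signs, $|f(Y)-\Theta|\ge\min\{|H|,|\Theta|\}$. Hence $R\ge\frac12\mathbb E\min\{H^2,\Theta^2\}\ge\epsilon/C$.

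By (8), $\pi\ge(1-\epsilon)\pi_0$, and so $S\le S_0+\epsilon$. Since $\pi_0/S_0$ is increasing and $a\le x$,
$$T'(x)=\frac{q\pi(x)}{\pi_0(a)}\ge(1-\epsilon)\frac{qS_0(x)}{S_0(a)}=(1-\epsilon)\frac{S_0(x)}v\ge1-\frac{2\epsilon}v.$$
Thus $f'(x)\le CR/v$.

*4) Conclusion.* Let $R$ be small, and put $\ell=\log(1/R)$ and $z=S_0^{-1}(R)$, so that $z^2=2\ell+O(\log\ell)$. We have $f'\le C/\ell$ whenever $v\ge R$: use (13) for $v\le\sqrt R$, and Step 3 otherwise. Since $S(X)$ is uniform and $d(f_t^*)\le R$,
$$\mathbb E[f'f_t^{*\prime}]\le\frac{CR}\ell+\int_0^R\min\Big\{1,\frac{1+R/v}{z^2}\Big\}dv\le\frac{CR}\ell+\frac{R(2+\log z^2)}{z^2}\le R\,\frac{\log\ell+C}{2\ell}.$$
Together with Step 1, which also gives $\ell=\log(1/R_t^*)+O(1)$, this proves the proposition for small $R_t^*$. For the remaining values, choose $C_0$ so large that $K(R_t^*)=3$. ∎

### D. Proof of Proposition 3

Let $\mathbb E_t$ denote expectation given $X>t$, and put $V=X-t$. Define
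$$M(s)=\mathbb E\big[s^2H^2\mid s|H|>t\big].$$
This function is continuous and strictly increasing, with $M(0+)=t^2$. Since $\pi/\pi_0$ is strictly increasing, $\mathbb E_tX^2>M(1)$. So there is $c_1\in(0,1)$ with $\mathbb E_t(t+c_1V)^2=M(1)$. We choose $s$ by
$$M(s)=\mathbb E_t\big(t+\min\{c,c_1\}V\big)^2.$$
This choice is continuous in $(\sigma,c)$.

*1) The case $c\le c_1$.* Both residuals equal $x$ on $[0,t]$. On $\{X>t\}$ they are $Z=t+cV$ and $L(Z)=sT_q(X)$, where $L$ is increasing. By the choice of $s$ they have the same second moment.

Let $\zeta$ and $\nu$ be the conditional densities of $Z$ and $L(Z)$. Then $\nu(z)\propto e^{-z^2/2s^2}$ on $(t,\infty)$, and $\zeta=(\nu\circ L)L'$. Therefore
$$\mathbb E_t\log L'(Z)=\mathbb E_t\Big[\log\frac{\zeta(Z)}{\nu(Z)}+\frac{L(Z)^2-Z^2}{2s^2}\Big]=\mathrm{KL}(\zeta\|\nu).$$

This divergence is positive. Otherwise $\pi(x)\propto\exp\{-(t+c(x-t))^2/2s^2\}$ for $x>t$. By (8), $\pi$ extends to an even real-analytic function, which would force $t(1-c)=0$.

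Since $L'(Z)=sT_q'(X)/c$, Jensen's inequality gives $\mathbb E_t[sT_q'(X)]>c$. By (6), both $R$ and $d$ are strictly smaller for $f_{t,s}$ than for $g_{t,c}$.

*2) The case $c>c_1$.* Here $s=1$, so Lemma 1(b) gives the bound on $d$. By Case 1, it suffices to show that $R(g_{t,c})\ge R(g_{t,c_1})$.

By (6), $R(g_{t,c})$ is a convex quadratic in $c$, minimized at $c_*=(1-t\mathbb E_tV)/\mathbb E_tV^2$. We need $c_*\le c_1$, and may assume $c_*>0$.

Let $V_0$ be $|H|-t$ conditioned on $|H|>t$. Integration by parts gives $t\mathbb EV_0+\mathbb EV_0^2=1$. The variable $V$ dominates $V_0$ in likelihood ratio, and the same is true of their size-biased versions. Hence
$$\mathbb E_tV\ge\mathbb EV_0,\qquad\mathbb E_tV^2\ge\mathbb EV_0^2,\qquad\mathbb E_tV^2/\mathbb E_tV\ge\mathbb EV_0^2/\mathbb EV_0.$$
The first inequality gives $c_*\mathbb E_tV^2\le\mathbb EV_0^2$. The other two then give $c_*\le1$ and $c_*\mathbb E_tV\le\mathbb EV_0$. So
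$$\mathbb E_t(t+c_*V)^2\le\mathbb E(t+V_0)^2=M(1),$$
which means $c_*\le c_1$. ∎

### E. Fundamental Limits

*1) Proof of Theorem 1.* Suppose $\sigma$ solves either $\mathcal L_\alpha(\sigma)=\delta(\sigma^2-\sigma_w^2)$ or $\sigma^2R_t^*=\delta(\sigma^2-\sigma_w^2)$. In both cases Proposition 1 gives
$$d(f_t^*)\le R_t^*\le\delta(1-\sigma_w^2/\sigma^2)<\delta.$$
So $f_t^*$ is the minimizer defining $\mathcal L_\alpha(\sigma)$, and the two equations have the same solutions. The threshold of $f_t^*$ is exactly $t$, so both conditions hold. For $\alpha=1$, the equality $d(f_0^*)=R_0^*$ gives $1-d(f_0^*)/\delta=\sigma_w^2/\sigma_1^2$. ∎

*2) Proof of Theorem 2(a).* Let $K=K(\delta)$, and consider
$$\Xi(\sigma)=\sigma_w^2/\sigma^2+R(f_{t,1})/(K\delta)-1.$$
This function is continuous by dominated convergence, and $\Xi(\sigma_w)\ge0$. At $\sigma_\alpha$ we have $R_t^*<\delta$, so Proposition 2 gives $R(f_{t,1})\le KR_t^*$ and $\Xi(\sigma_\alpha)\le0$.

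Hence $\Xi(\sigma)=0$ for some $\sigma\le\sigma_\alpha$. At this point $d(f_{t,1})\le R(f_{t,1})<K\delta$. Lemma 1(c), applied at sampling ratio $K\delta$, gives a regular BH design with threshold $t$ and $\sigma_*\le\sigma_\alpha$. Fact 1 completes the proof. ∎

*3) Proof of Theorem 2(b).* Only the lower bound remains. Let $B$ be Bernoulli with a small mean $\rho$, and put $z=S_0^{-1}(\rho)$.

Consider soft thresholding at $u=(z^2-4\log z)^{1/2}$, which exceeds $t$ for small $\rho$. At every $\sigma$, its risk is at most
$$\rho(1+u^2)+\mathbb E(|H|-u)_+^2\le\rho(1+u^2)+2\pi_0(u)/u^3\le\rho(z^2-4\log z+C_1)$$
for an absolute constant $C_1$. Choose $\rho$ so that
$$\delta=\rho(z^2-4\log z+C_1+1),\tag{14}$$
which is possible for every small $\delta$. Then $R_t^*\le\delta-\rho$ at every $\sigma$. By Theorem 1, $\mathcal E(\alpha,\delta)\to0$ as $\sigma_w\to0$.

Let $K\le3$ be sufficient. Keep $\delta$ fixed and let $\sigma_w\to0$. The corresponding BH designs have $\sigma_*\to0$. Their normalized rules $f=\eta(\cdot\,;Y,s\Lambda_q)$ have threshold $t$ and risk $R<K\delta$. We do not assume $s\le1$ here. In Lemma 3, $Q(v)=sJ_0(qv)/q$.

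We first show that $s$ cannot be much less than 1. The residual satisfies $\mathbb E(r(Y)-H)^2=R$. So the quantile functions of $r(X)$ and $|H|$ are within $\sqrt R$ in $L^2$, and
$$|W_r-J_0\circ S|\le\sqrt R.$$
Put $v_0=S(t)\in[\alpha,1]$. Since $t$ lies in the support of $df$, Lemma 3 gives
$$|Q(v_0)-J_0(v_0)|\le\sqrt R,\qquad Q(v_0/2)\ge J_0(v_0/2)-\sqrt R.\tag{15}$$
Thus $\chi(v)=J_0(v/2)/J_0(v)$ satisfies $\chi(qv_0)\ge\chi(v_0)-O(\sqrt\delta)$, with a constant depending only on $\alpha$.

The function $\chi$ has a positive, continuous derivative on $(0,1]$. This is because $vJ_0'(v)/J_0(v)=aS_0(a)/\pi_0(a)$ is strictly increasing in $a=S_0^{-1}(v)$. Hence $q\ge1-O(\sqrt\delta)$, and then (15) gives $s\ge1-O(\sqrt\delta)$.

Next let $\mu=1/\sigma_*\to\infty$. Eventually the support of $df$ contains a point $x\in[\mu/3,2\mu/3]$. Otherwise $f(\mu+H)\le2\mu/3+|H|$, and $R$ would be unbounded. At such a point, (9), Lemma 3 and the Cauchy–Schwarz inequality give
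$$sJ_0(S(x))\le Q(S(x))=W_r(x)\le\sqrt{RS(x)}+\mathbb E[\mathrm{sign}(Y)H;X>x].$$
The last term equals $\pi(x)$, which tends to $0$, while $S(x)\to\rho$. Since $J_0(\rho)\ge\rho z$, we obtain
$$K\delta\ge\rho z^2\big(1-O(\sqrt\delta)\big).$$
By (14), $K\ge1+(4\log z-O(1))/z^2$. Finally $z^2=2\log(1/\delta)+O(\log\log(1/\delta))$, which gives the claim. ∎

### F. Dominance over the Elastic Net

*1) Proof of Theorem 3.* Let $(\sigma_E,\tau_E)$ be a solution from Lemma 2. Its normalized rule is $g_{t,c_E}$, with $t>0$ and $c_E\in(0,1)$, and $\sigma_E>\sigma_w$. Keep $t$ fixed, take $s=s(\sigma,c)$ from Proposition 3, and define the continuous function
$$\Xi(\sigma,c)=\sigma_w^2/\sigma^2+R(f_{t,s})/\delta-1.$$
At $(\sigma_E,c_E)$ we have $\Xi<0$ and $d(g_{t,c})=(1-c)S(t)<\delta$. Both inequalities persist at $(\sigma',c_E)$ for some $\sigma'\in(\sigma_w,\sigma_E)$.

From that point, first raise $c$ to $1$ and then lower $\sigma$ to $\sigma_w$. Along this path $d(g_{t,c})<\delta$, and at its end $\Xi\ge0$. So $\Xi$ vanishes somewhere on the path. There $R(f_{t,s})<\delta$, and Proposition 3 gives $d(f_{t,s})<\delta$. Lemma 1(c) yields a regular BH design with threshold $t$ and $\sigma_*<\sigma_E$. ∎

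*2) Proof of Theorem 4.* Sufficiency follows from Theorem 3. For necessity it is enough to treat $q<1$, since $\Lambda_q\to\Lambda_1$ weakly as $q\to1$.

Put $a=S_0^{-1}(q)$, and let $B$ have density proportional to $e^{-(|b|+a)^2/2}$. Its score $h(b)=b+a\,\mathrm{sign}(b)$ satisfies $|h(B)|\sim\Lambda_q$. Let $I=\mathbb Eh(B)^2$ and $\delta=2$.

In this proof we use the unnormalized variable $Y=B+\sigma H$. For $\eta\in\mathcal I$ with residual $r$, integration by parts in $B$ gives $\mathbb Er'(Y)=\mathbb E[h(B)r(Y)]$. Therefore
$$\mathbb E(\eta(Y)-B)^2=\sigma^2-I\sigma^4+\sigma^4\Delta,\qquad\Delta:=\mathbb E\big(r(Y)/\sigma^2-h(B)\big)^2.$$
The first equation in (5) becomes
$$\sigma^2+I\sigma^4-2\sigma_w^2=\sigma^4\Delta.\tag{16}$$

Take $\sigma=\varepsilon\to0$ and the rule $g(y)=((1-\varepsilon^2)y-\varepsilon^2a)_+$. Dominated convergence gives $\Delta\to0$. Define $\sigma_w$ by (16), so that $\sigma_w^2\sim\varepsilon^2/2$. With $\tau=(1-\mathbb Eg'(Y)/2)^{-1}$, this is a solution in Lemma 2 for suitable $\kappa_1,\kappa_2>0$.

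Since $\mathcal C$ dominates, it contains a design $\Lambda$ with $\sigma_w^2\le\sigma_*^2\le\varepsilon^2+\varepsilon^5$. Applying (16) to both estimators shows that $\Delta\to0$ for this design too.

From now on $Y$, $\eta$ and $r$ refer to $\Lambda$. Let $\varrho$ and $\lambda$ be the quantile functions of $r(|Y|)/\sigma_*^2$ and $\tau_*\Lambda/\sigma_*^2$. Then $\varrho\to F^{-1}_{\Lambda_q}$ pointwise. Also $\eta\circ F^{-1}_{|Y|}\to F^{-1}_{|B|}$, which is strictly increasing.

By Lemma 3, each fixed open subinterval of $(0,1)$ therefore eventually contains a zero of $u\mapsto\int_u^1(\lambda-\varrho)$. Between two such zeros, the monotone functions $\lambda$ and $\varrho$ have the same average. So for fixed $u$ and small $\theta>0$, eventually
$$\varrho(u-\theta)\le\lambda(u)\le\varrho(u+\theta).$$
Thus $\lambda\to F_{\Lambda_q}^{-1}$ pointwise, and the designs $\tau_*\Lambda/\sigma_*^2\in\mathcal C$ converge weakly to $\Lambda_q$. ∎

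## VI. Concluding Remarks

The BH family is close to the oracle design for every signal, and it is the minimal family that never loses to the elastic net. Three questions remain.

1. The constant 3 is not claimed to be sharp. The lower bound in Theorem 2(b) also uses the prescribed Type-I error, so the price for MSE alone may be smaller.
2. Corollary 1 tunes $(\gamma,q)$ for estimation only. We have not analyzed data-driven tuning at a prescribed Type-I error.
3. The theorems assume an i.i.d. Gaussian design. The scalar results of Sec. II do not, and it would be interesting to carry them to other ensembles.

## Appendix

### A. Proof of Lemma 2

*Existence.* For fixed $\sigma$, the quantity $1/\tau+\mathbb E\eta'/\delta$ decreases strictly from $\infty$ to $0$ in $\tau$. So the second equation in (5) defines a continuous function $\tau(\sigma)$, and $\tau(\sigma)\le1+1/(\delta\kappa_2)$.

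Let $Y=B+\sigma H$. From $\eta(Y)^2\le Y\eta(Y)$, $\mathbb E[B\eta(Y)]\ge0$ and Stein's lemma,
$$\mathbb E(\eta(Y)-B)^2\le\sigma^2\mathbb E\eta'+\mathbb EB^2=\delta\sigma^2(1-1/\tau)+\mathbb EB^2.$$
The right side of the first equation is thus below $\sigma^2$ for large $\sigma$, and it is at least $\sigma^2$ at $\sigma_w$. Hence a solution exists.

*Convergence.* Given a solution, put $Z=(Y-\eta(Y))/\tau$ and run SLOPE with design $|Z|$. By [1, Proposition 3], $\eta(\cdot\,;Y,\tau|Z|)=\eta$, so Fact 1 applies with this solution. Let $\hat{\boldsymbol s}=\boldsymbol A^\top(\boldsymbol y-\boldsymbol A\hat{\boldsymbol\beta})$. By [1, Proposition 6], the empirical law of $(\hat s_i,\beta_i)$ converges in probability to that of $(Z,B)$ in Wasserstein-2 distance. Since $\hat{\boldsymbol s}$ is a subgradient of the sorted norm,
$$\hat{\boldsymbol s}^\top\hat{\boldsymbol\beta}/p=\sum_i\lambda_i|\hat\beta|_{(i)}/p\to\mathbb E[Z\eta(Y)].$$

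Let $P(b)=\kappa_1|b|+\kappa_2b^2/2$, with convex conjugate $P^*$. As $Z\in\partial P(\eta(Y))$,
$$\sum_i\big[P(\hat\beta_i)+P^*(\hat s_i)-\hat s_i\hat\beta_i\big]=o_{\mathbb P}(p).$$
By convexity of the loss and Fenchel's inequality, this sum bounds the suboptimality of $\hat{\boldsymbol\beta}$ in the elastic net problem. Strong convexity then gives $\|\hat{\boldsymbol b}-\hat{\boldsymbol\beta}\|^2=o_{\mathbb P}(p)$ for the elastic net solution $\hat{\boldsymbol b}$. This proves the MSE formula.

Since $\|\boldsymbol A\|=O_{\mathbb P}(1)$, the vector $\boldsymbol A^\top(\boldsymbol y-\boldsymbol A\hat{\boldsymbol b})$ has the same joint limit with $\boldsymbol\beta$ as $\hat{\boldsymbol s}$. The elastic net selects exactly the coordinates where this vector exceeds $\kappa_1$ in modulus. The other two formulas follow, because $|Z|$ has no atoms and the fraction of zeros in $\boldsymbol\beta$ tends to $\mathbb P(B=0)$. ∎

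### B. Proof of Corollary 1

By [1, Lemma 14 and its proof], $\sigma_*$ is the unique minimizer of a convex function on $[\sigma_w,\infty)$. The design enters this function only through the integral in (4), divided by $\delta$. Replacing $\Lambda$ by $\Lambda'$ therefore changes it by at most $\delta^{-1}W_2(\Lambda,\Lambda')(\mathbb EB^2+\sigma^2)^{1/2}$. So $\mathrm{MSE}(\gamma\Lambda_q)$ is continuous in $(\gamma,q)$, and it suffices to compete with each fixed grid point.

At such a point, Fact 1 applies to the retained rows after rescaling by $\sqrt{n/(n-m)}\to1$. Now condition on those rows. A fit with error $e=\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|/\sqrt n$ has held-out residual $\boldsymbol w'-e\boldsymbol g$, where $\boldsymbol g\in\mathbb R^m$ is standard Gaussian and $\|\boldsymbol w'\|^2/m=O_{\mathbb P}(1)$. Gaussian concentration and a union bound give, uniformly over $\mathcal G_p$,
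$$\|\boldsymbol w'-e\boldsymbol g\|^2/m=\|\boldsymbol w'\|^2/m+e^2+o_{\mathbb P}(1)(e+e^2).$$
Hence $e^2$ for the selected fit exceeds its value at the fixed grid point by at most $o_{\mathbb P}(1)$. ∎
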